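\documentclass[11pt, oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\sol}{\mathtt{x}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title[A short proof of a rational Krylov error formula]{A short proof of an error formula for the rational Krylov approximation of matrix functions}
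\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula in [I.~Simunec, arXiv:2311.02701, Theorem~3.1] for the error in the rational Krylov approximation of $f(A)\vec b$. As in that work, $f$ is an integral of resolvents, and this representation must be valid for both $A$ and its projection. The matrix need not be symmetric, and the poles may be complex, repeated or infinite. The dependence of the residual of a shifted linear system on the shift is determined by Cramer's rule and a comparison of degrees, without finding the direction of the residual. The proof uses neither a rational Arnoldi decomposition nor the orthogonality property of the characteristic polynomial of the projected matrix.
\end{abstract}

\maketitle

\section{Introduction}

Rational Krylov methods approximate the vector $f(A)\vec b$ by evaluating $f$ on a small projection $A_m$ of the matrix $A$; see \cite{Guettel13} for a review. When $f$ is an integral of resolvents, the error is an integral of the errors made in solving the systems $(A-zI)\vec x=\vec b$ on the same subspace. Chen, Greenbaum, Musco and Musco \cite{CGMM22} obtained error bounds for the Lanczos method by expressing all of these errors through the one at a reference shift $w$. Simunec \cite[Theorem~3.1]{Simunec23} extended their formula to rational Krylov subspaces, allowing $w$ to vary with $z$, and derived a priori and a posteriori bounds from it.

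The substance of this theorem is that the residual at the shift $z$ is a fixed vector times $q_{m-1}(z)/\chi_m(z)$, where $q_{m-1}$ is the denominator of the subspace and $\chi_m$ is the characteristic polynomial of $A_m$. Formulas of this kind have a long history; see \cite{PPV95} for polynomial subspaces, \cite{DKZ09, GuettelThesis, Beckermann11} for rational ones, \cite{Lin21} for two-sided projections and \cite{MasseiRobol25} for block methods. The derivations that we know either work with an Arnoldi-type decomposition or identify the fixed vector as $\chi_m(A)q_{m-1}(A)^{-1}\vec b$.

In this note we show that both can be avoided. We exhibit a vector polynomial $\vec g(z)$ such that $z^m\vec g(z)$ has degree at most $m$. It is therefore constant, and the residual formula follows. Only this argument is offered as new. The results are known, and the passage from the residual formula to the matrix function error is that of \cite{CGMM22, Simunec23}, which we include so that the proof is complete.

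Section~\ref{subsec:definitions} fixes the notation and the assumptions. The residual formula is proved in Section~\ref{sec:systems} and the error formula in Section~\ref{sec:error}. Section~\ref{sec:quadratic} treats quadratic forms with a real symmetric matrix, and Section~\ref{sec:conclusions} summarizes the argument.

\subsection{Basic definitions}
\label{subsec:definitions}

Let $A\in\C^{n\times n}$ and $\vec b\in\C^n$, and let $q_{m-1}$ be a polynomial of degree at most $m-1$ with no zeros in the spectrum $\sigma(A)$. Its zeros are the finite poles of the method. The rational Krylov subspace is
\[
	\rat_m=\vspan\{\vec u,A\vec u,\dots,A^{m-1}\vec u\},
	\qquad \vec u=q_{m-1}(A)^{-1}\vec b .
\]
We assume that it has dimension $m$, let the columns of $V_m$ be any orthonormal basis of it, and put
\[
	A_m=V_m^*AV_m,\qquad \chi_m(z)=\det(zI-A_m),\qquad \f_m=V_mf(A_m)V_m^*\vec b .
\]
For $z\notin\sigma(A_m)$, the Galerkin approximation to the solution of $(A-zI)\vec x=\vec b$ and its residual are
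\[
	\sol_m(z)=V_m(A_m-zI)^{-1}V_m^*\vec b,\qquad
	\res_m(z)=\vec b-(A-zI)\sol_m(z).
\]
If also $z\notin\sigma(A)$, its error is
\[
	\err_m(z)=(A-zI)^{-1}\vec b-\sol_m(z)=(A-zI)^{-1}\res_m(z).
\]

As in \cite{Simunec23}, the function has the form $f(x)=\int_\Gamma(x-z)^{-1}\de\mu(z)$ for a contour $\Gamma$ and a measure $\mu$. This covers the Cauchy integral formula and Cauchy--Stieltjes functions. The representation is required to apply to both matrices: $\Gamma$ avoids $\sigma(A)\cup\sigma(A_m)$, and
\begin{equation}
	\label{eqn:representation}
	f(M)=\int_\Gamma(M-zI)^{-1}\de\mu(z)\qquad\text{for } M=A \text{ and } M=A_m .
\end{equation}
This is the assumption implicit in \cite[eq.~(1.4)]{Simunec23}. For Hermitian $A$, it just says that the scalar representation holds at the eigenvalues of $A$ and $A_m$. From \eqref{eqn:representation} we get
\begin{equation}
	\label{eqn:basic}
	f(A)\vec b-\f_m=\int_\Gamma\err_m(z)\de\mu(z).
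\end{equation}

\section{Residuals of shifted linear systems}
\label{sec:systems}

\subsection{Background: earlier derivations}
\label{subsec:background}

This subsection serves only for comparison. The shortest derivation of the residual formula that we know from the literature has four steps.
\begin{enumerate}
	\item One proves the exactness property $p(A)\vec u=V_mp(A_m)V_m^*\vec u$ for $\deg p<m$, and its projected form $V_m^*p(A)\vec u=p(A_m)V_m^*\vec u$ for $\deg p=m$.
	\item The Cayley--Hamilton theorem then gives $\chi_m(A)\vec u\perp\rat_m$.
	\item The residual also lies in $\vspan\{\vec u,\dots,A^m\vec u\}$ and is orthogonal to $\rat_m$, so it is a multiple of $\chi_m(A)\vec u$ by a dimension count.
	\item The multiple is found by writing the residual as a polynomial in $A$ applied to $\vec u$, and evaluating this polynomial at $z$.
\end{enumerate}
Versions of this scheme are carried out in \cite[Lemmas~2.2, 2.3 and 2.10]{Lin21} and, for block vectors, in \cite[Section~2]{MasseiRobol25}. One can replace (3) and (4) by writing down $\sol_m(z)$ through rational interpolation at the eigenvalues of $A_m$ and verifying it, but exactness and the Cayley--Hamilton theorem are still used. The proof in \cite[Section~2]{Simunec23} quotes (2) from \cite[Lemma~4.5]{GuettelThesis}. It locates the residual with a rational Arnoldi decomposition, performs (3) and (4) at $z=0$, and then shifts the matrix and the poles.

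\subsection{The residual formula}

We consider instead the matrix that sends an arbitrary right-hand side to its residual. This oblique projector is a standard tool in interpolatory model reduction \cite{BeattieGugercin09}. The use of Cramer's rule also has a precedent: for polynomial subspaces, it gives the corner entry of the resolvent of the Hessenberg matrix $A_m$ (see, e.g., \cite[Section~2]{CGMM22}). Here a comparison of degrees takes the place of the Hessenberg structure.

\begin{lemma}
	\label{lemma:residual}
	There is a vector $\vec g$, independent of $z$, such that
	\[
		\res_m(z)=\frac{q_{m-1}(z)}{\chi_m(z)}\,\vec g\qquad\text{for all } z\notin\sigma(A_m).
	\]
\end{lemma}

\begin{proof}
	Let
	\[
		R(z)=I-(A-zI)V_m(A_m-zI)^{-1}V_m^*,
	\]
	so that $\res_m(z)=R(z)\vec b$. Since $V_m^*(A-zI)V_m=A_m-zI$, we have $R(z)(A-zI)V_m=0$, that is, $R(z)A\vec y=zR(z)\vec y$ for all $\vec y\in\rat_m$. Taking $\vec y=\vec u,A\vec u,\dots,A^{m-1}\vec u$ gives
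	\begin{equation}
		\label{eqn:powers}
		R(z)A^j\vec u=z^jR(z)\vec u,\qquad j=0,\dots,m .
	\end{equation}
	By Cramer's rule, the entries of $\chi_m(z)(A_m-zI)^{-1}$ are polynomials of degree at most $m-1$, so those of $\chi_m(z)R(z)$ are polynomials of degree at most $m$. Hence both
	\[
		\vec g(z):=\chi_m(z)R(z)\vec u
		\qquad\text{and}\qquad
		z^m\vec g(z)=\chi_m(z)R(z)A^m\vec u
	\]
	are vector polynomials of degree at most $m$, which forces $\vec g(z)$ to be a constant $\vec g$. Finally, $\vec b=q_{m-1}(A)\vec u$ and \eqref{eqn:powers} give $R(z)\vec b=q_{m-1}(z)R(z)\vec u=q_{m-1}(z)\,\vec g/\chi_m(z)$.
\end{proof}

\section{The matrix function error}
\label{sec:error}

Following \cite{CGMM22, Simunec23}, we write $h_{w,z}(t)=(t-w)/(t-z)$ and $k_z(t)=1/(t-z)$. We can now prove the main result.

\begin{theorem}[{\cite[Theorem~3.1]{Simunec23}}]
	\label{thm:main}
	In the setting of Section~\ref{subsec:definitions}, let $f$ satisfy \eqref{eqn:representation}. Let $\mathcal D$ be the union of $\sigma(A)$, $\sigma(A_m)$ and the set of zeros of $q_{m-1}$, and let $w:\Gamma\to\C\setminus\mathcal D$ be any function. Then
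	\begin{align*}
		f(A)\vec b-\f_m
		&=\int_\Gamma\frac{q_{m-1}(z)}{q_{m-1}(w(z))}\det\big(h_{w(z),z}(A_m)\big)\,h_{w(z),z}(A)\,\err_m(w(z))\de\mu(z)\\
		&=\int_\Gamma\frac{q_{m-1}(z)}{q_{m-1}(w(z))}\det\big(h_{w(z),z}(A_m)\big)\,k_z(A)\,\res_m(w(z))\de\mu(z).
	\end{align*}
\end{theorem}

\begin{proof}
	Fix $z\in\Gamma$ and write $w=w(z)$. Since $\det(h_{w,z}(A_m))=\chi_m(w)/\chi_m(z)$, Lemma~\ref{lemma:residual} at $z$ and at $w$ gives
	\begin{equation}
		\label{eqn:ratio}
		\res_m(z)=\rho(z)\,\res_m(w),\qquad
		\rho(z):=\frac{q_{m-1}(z)}{q_{m-1}(w)}\det\big(h_{w,z}(A_m)\big).
	\end{equation}
	Multiplying by $k_z(A)$ and using $\res_m(w)=(A-wI)\err_m(w)$, we find
	\begin{equation}
		\label{eqn:pointwise}
		\err_m(z)=\rho(z)\,k_z(A)\,\res_m(w)=\rho(z)\,h_{w,z}(A)\,\err_m(w).
	\end{equation}
	Thus both integrands equal $\err_m(z)$, and \eqref{eqn:basic} concludes the proof.
\end{proof}

The bounds of \cite{Simunec23} for $f(A)\vec b$ follow by taking norms. Below, $\norm{\phi}_{\mathcal S}$ is the (possibly infinite) supremum of $\abs{\phi}$ on $\mathcal S$, and $\theta_1,\dots,\theta_m$ are the eigenvalues of $A_m$.

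\begin{corollary}[{\cite[Corollary~3.3]{Simunec23}}]
	In Theorem~\ref{thm:main}, let $A$ be Hermitian and $w$ measurable. Let $\mathcal S_0,\dots,\mathcal S_m\subset\R$ satisfy $\sigma(A)\subset\mathcal S_0$ and $\theta_j\in\mathcal S_j$ for $j=1,\dots,m$, and put
	\[
		C(z)=\frac{\abs{q_{m-1}(z)}}{\abs{q_{m-1}(w(z))}}\prod_{j=1}^m\norm{h_{w(z),z}}_{\mathcal S_j}.
	\]
	Then
	\begin{align*}
		\norm{f(A)\vec b-\f_m}_2&\le\int_\Gamma C(z)\,\norm{h_{w(z),z}}_{\mathcal S_0}\,\norm{\err_m(w(z))}_2\,\abs{\mathrm d\mu(z)},\\
		\norm{f(A)\vec b-\f_m}_2&\le\int_\Gamma C(z)\,\norm{k_z}_{\mathcal S_0}\,\norm{\res_m(w(z))}_2\,\abs{\mathrm d\mu(z)}.
	\end{align*}
\end{corollary}

\begin{proof}
	The determinant in \eqref{eqn:ratio} is $\prod_{j}h_{w,z}(\theta_j)$, so $\abs{\rho(z)}\le C(z)$. Since $A$ is Hermitian, $\norm{\phi(A)}_2\le\norm{\phi}_{\mathcal S_0}$ for $\phi=h_{w,z}$ and $\phi=k_z$. Apply these inequalities in Theorem~\ref{thm:main}.
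\end{proof}

\subsection{Discussion of the proof}

In comparison with Section~\ref{subsec:background}, relation \eqref{eqn:powers} plays the part of step~(1), with the scalar $z$ in place of the matrix $A_m$. The single comparison of degrees then replaces steps (2)--(4). The saving is possible because the theorem only compares two residuals, so that $\vec g$ cancels and never has to be identified. The poles enter only in the last sentence of the proof of Lemma~\ref{lemma:residual}, and for this reason zero, infinite and repeated poles need no separate treatment.

\begin{remark}
	The proof does not need two conditions that occur along the way in \cite[Section~2]{Simunec23}: the invertibility of the matrix $K_m$ of the rational Arnoldi decomposition, and that of $A_m$. It also uses orthonormality only through $V_m^*V_m=I$. Hence Lemma~\ref{lemma:residual} and Theorem~\ref{thm:main} hold, with the same proofs, if $V_m$ is any basis of $\rat_m$ and $V_m^*$ is replaced everywhere by a left inverse of $V_m$. This is the Petrov--Galerkin setting, whose residuals are studied in \cite{Lin21, MasseiRobol25}.
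\end{remark}

\begin{remark}
	Although the theorem does not require it, the classical value of $\vec g$ is easy to recover when $\vec u,\dots,A^m\vec u$ are linearly independent, as is assumed in \cite{Simunec23}. For each $z\notin\sigma(A_m)$, the definition of $R(z)$ shows that $\vec g\in\chi_m(z)\vec u+(A-zI)\rat_m$. Thus $\vec g=p(A)\vec u$ for a polynomial $p$ of degree at most $m$ with $p(z)=\chi_m(z)$. By independence, $p$ is the same for all $z$. Therefore $p=\chi_m$ and $\vec g=\chi_m(A)q_{m-1}(A)^{-1}\vec b$.
\end{remark}

\section{The error for quadratic forms}
\label{sec:quadratic}

The companion formula for $\vec b^Tf(A)\vec b$ also rests on \eqref{eqn:ratio}. We recall the deduction from \cite[Section~5]{Simunec23}, in the real setting of that work.

\begin{theorem}[{\cite[Theorem~5.1]{Simunec23}}]
	In Theorem~\ref{thm:main}, let $A$, $\vec b$ and $V_m$ be real and $A$ symmetric. With $\rho$ as in \eqref{eqn:ratio},
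	\begin{align*}
		\vec b^Tf(A)\vec b-\vec b^T\f_m
		&=\int_\Gamma\rho(z)^2\,\res_m(w(z))^Tk_z(A)\,\res_m(w(z))\de\mu(z)\\
		&=\int_\Gamma\rho(z)^2\,\res_m(w(z))^Th_{w(z),z}(A)\,\err_m(w(z))\de\mu(z).
	\end{align*}
\end{theorem}

\begin{proof}
	The definitions give $V_m^T\res_m(z)=0$, and so $\sol_m(z)^T\res_m(z)=0$. Writing $\vec b=\res_m(z)+(A-zI)\sol_m(z)$ and using $A^T=A$, we obtain
	\[
		\vec b^T\err_m(z)=\res_m(z)^T\err_m(z)+\sol_m(z)^T\res_m(z)=\res_m(z)^T\err_m(z).
	\]
	Substitute \eqref{eqn:ratio} and \eqref{eqn:pointwise} on the right, integrate, and use \eqref{eqn:basic}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The error formula of \cite{Simunec23} follows from two properties of the residual projector $R(z)$. It turns multiplication by $A$ on $\rat_m$ into multiplication by $z$, and $\chi_m(z)R(z)$ is a matrix polynomial of degree at most $m$. Together they determine how the residual depends on the shift, and the formula needs no other information about the residual.

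\end{document}
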